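# Gradient Orthogonalization: The Gain Gap as a Distance to Exact Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the isotropic curvature model, a hinge penalty makes the polar update exactly optimal once its slope passes a threshold. Below the threshold the update forgoes some one-step gain. Zeng estimated the threshold for every spectrum and observed that its size says little about this gap. We ask whether the thresholds of nearby spectra determine the gap, and show that they do. Let $V<\infty$ be the ratio of the best gain to the best polar gain for spherical inputs at slope $B$. At every width,

$$d^2\le V^2-1\le(1+4/\pi)\,d^2,$$

where $d^2$ is the chi-square distance from the gradient spectrum to the spectra with threshold at most $B/V$. The ratio $(V^2-1)/d^2$ tends to one for small gaps at large width. We deduce a formula for the gap, within universal factors and valid up to the threshold, in terms of the harmonic mean of the shifted singular values. For Zeng's single weak direction at slope $n$, the gap has order $n^{-3}$, where the previous bound was $O(n^{-1/2})$. We also determine the slope needed for a prescribed gap, give finite-width bounds for random input radii, and evaluate a Gaussian coefficient that Zeng left open.

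## 1. From the Optimality Threshold to the Gain Gap

A polar update replaces all singular values of a matrix gradient by one step length. Muon applies an approximation of this operation to its momentum (Jordan et al., 2024). For a fixed gradient and loss model, one can ask whether the update is optimal and, if it is not, how much it loses. We show that the first question, asked for all gradients at once, answers the second.

Let $G\in\mathbb R^{m\times n}$, $n\ge2$, have full column rank and nuclear norm one, and let $\zeta$ be uniform on the unit sphere of $\mathbb R^n$. In the model of Su (2025) with a hinge of slope $B\ge1$, an update $Q$ earns

$$\operatorname{tr}(G^\top Q)-B\,\mathbb E(\|Q\zeta\|_2-1)_+ .$$

Write $\langle z\rangle=n^{-1}\sum_i z_i$, and take products and quotients of vectors coordinatewise. A *spectrum* is a positive vector of mean one. The spectrum of $G$ is $a_i=n\sigma_i(G)$. By von Neumann's trace inequality the best gain is

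$$V(B)=\sup_{x\in\mathbb R^n}\{\langle ax\rangle-B\,\mathbb E(r_x-1)_+\},\qquad r_x=\Big(\sum_i x_i^2\zeta_i^2\Big)^{1/2}.$$

Polar updates have constant $x$, and their best gain is one. The gain gap is $\Delta=V(B)-1$. The symbols $\lesssim$ and $\asymp$ hide constants independent of the width, the spectrum and the slope.

**What is already known about the threshold?** For a spectrum $u$, let $K(u)$ be the least essential supremum of a probability density $f$ on the sphere with $n\,\mathbb E[f\zeta_i^2]=u_i$ for every $i$. This function is convex. The criterion of Su (2025) and Xu (2026) says that $\Delta=0$ exactly when $B\ge B_{\min}=K(a)$. Put

$$D(u)=-\tfrac12\sum_i\log u_i,\qquad F(u)=\|u-\mathbf 1\|_2,\qquad \Psi(u)=(1+F(u))\,e^{D(u)} .$$

We use three estimates from Zeng (2026, Thm. 3.1 and the proofs of Thm. C.1 and Prop. C.3). For every spectrum $u$, every $y\in\mathbb R^n$ and $g\sim N(0,I_n)$,

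$$K(u)\asymp\Psi(u),\tag{1}$$

$$\Pr\Big(\sum_i y_i\zeta_i^2\ge\langle uy\rangle\Big)\ge \frac{c_1}{\Psi(u)},\tag{2}$$

$$\mathbb E\Big(1+\sum_i(1-1/u_i)g_i^2\Big)_+\le \frac{C_1}{\Psi(u)},\tag{3}$$

with universal constants $c_1,C_1>0$.

**What is already known about the gap?** Zeng (2026, Thms. 4.1 and I.1) computes its limit when the spectrum converges and $n^{-1}\log B$ has a finite limit. At finite width, that paper gives additive estimates. The error is $O(\sqrt{\log B/n})$ for macroscopic blocks at subexponential slopes, and $O(n^{-1/2})$ for one weak direction. These estimates do not determine the order of a vanishing gap.

For quadratic losses, Shulgin et al. (2026) compute the gain of a tuned polar step, and Sengupta et al. (2026) compare a common step with separate steps for spectral bands. Xu (2026) proves that an atomless input radius destroys exact optimality for nonflat spectra, and notes that near optimality may survive.

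**Do the thresholds determine the gap?** The number $K(a)$ does not. One exponentially weak direction and a macroscopic weak block can have the same threshold and very different gaps. The function $K$ does determine it. Theorem 2.1 identifies the gap with a squared distance to a sublevel set of $K$, within a factor $1+4/\pi<2.28$. Its main ingredient is a Khintchine-type inequality for the upper tail averages of $r_x$.

**How large is the gap for a given spectrum?** Theorem 3.1 evaluates the distance. Add the same amount to all singular values until $\Psi$ has fallen by the factor $B/B_{\min}$. The size of the shift and the harmonic mean of the shifted spectrum then give the gap. For the example $a_1=e^{-\gamma n}$, $a_2=\dots=a_n$, with fixed $\gamma>0$ and slope $B=n$, the result at large width is

$$\Delta\asymp n^{-3}.$$

Section 2 states the distance law, and Section 3 gives the explicit formulas. Section 4 treats random radii, and Section 5 discusses the limits of the results. The appendices contain the proofs.

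## 2. How Far Is a Gradient from Exact Optimality?

For $\beta\ge1$, let $\mathcal U_\beta=\{u:K(u)\le\beta\}$. These are the spectra for which the polar update is exactly optimal at slope $\beta$. The set is compact, convex and invariant under permutations. It is a zonoid trimmed region in the sense of Koshevoy and Mosler (1997). Define

$$\chi^2(a,u)=\Big\langle\frac{(a-u)^2}{u}\Big\rangle=\Big\langle\frac{a^2}{u}\Big\rangle-1,\qquad d(\beta)^2=\min_{u\in\mathcal U_\beta}\chi^2(a,u).$$

**Theorem 2.1 (Distance law).** *Suppose $V=V(B)$ is finite. Then $V\le B$, and $d=d(B/V)$ satisfies*

$$d^2\ \le\ V^2-1\ \le\ \min\Big\{1+\frac4\pi,\ 1+\frac{12}{n}+432\,d^2\Big\}\,d^2 .\tag{4}$$

In particular, $\Delta=(1+o(1))\,d^2/2$ whenever $n\to\infty$ and $\Delta\to0$, with no assumption on the spectra or slopes. At each width there are examples in which $(V^2-1)/d^2\ge1+2/n-o(1)$. Thus the term of order $1/n$ is necessary, and $1+4/\pi$ cannot be replaced by a number below two.

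### Proof outline for Theorem 2.1

**The gain is a dual norm.** Let $N_\beta(x)$ be the mean of $r_x$ over the fraction $1/\beta$ of inputs with the longest displacements. Optimizing the overall scale of the update gives

$$V=\max_{x\neq0}\frac{\langle ax\rangle}{N_\beta(x)},\qquad \beta=B/V .$$

If the root mean square replaced the mean in $N_\beta$, the maximum would be exactly $\sqrt{1+d^2}$. This is the duality that Zeng (2026, Thm. E.1) uses for the limiting block problem. It gives the lower bound.

**The mean retains a fixed share of the variance.** A constant-factor comparison of the mean with the root mean square would lose the whole of a small gap. We need a comparison that is exact for polar updates. For $u\in\mathcal U_\beta$ and $x\ge0$, Proposition A.2 proves

$$N_\beta(x)^2\ \ge\ \langle ux\rangle^2+\frac{\langle ux^2\rangle-\langle ux\rangle^2}{1+4/\pi}.\tag{5}$$

Cauchy–Schwarz then gives the upper bound.

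The proof of (5) uses the spherical eigenvalue $2n$ of quadratic forms. Latała and Oleszkiewicz (1994) used the corresponding spectral gap on the cube to prove the sharp Khintchine–Kahane inequality. Here the variance estimate is needed on every superlevel set of $r_x$, and it must vanish as the update becomes polar.

## 3. The Gain Gap for a Given Gradient Spectrum

For $\lambda\in[0,\infty]$, define the shifted spectrum and its cost by

$$a^\lambda=\frac{a+\lambda}{1+\lambda},\qquad \delta(\lambda)=\chi^2(a,a^\lambda)=\lambda^2\Big(\frac{\mathrm{AM}(a+\lambda)}{\mathrm{HM}(a+\lambda)}-1\Big).$$

Here AM and HM are the arithmetic and harmonic means. At $\lambda=\infty$ we take limits, so $a^\infty=\mathbf 1$. For nonflat $a$, the quantity $\Psi(a^\lambda)$ decreases strictly from $\Psi(a)$ to one.

**Theorem 3.1 (Gain gap).** *Let $2\le B<B_{\min}$, and choose $\lambda$ so that*

$$\Psi(a^\lambda)=\max\Big\{1,\ \frac{B}{B_{\min}}\,\Psi(a)\Big\}.$$

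*Then*

$$\min\{\Delta,1\}\asymp\min\{\delta(\lambda),1\}.\tag{6}$$

*There is a universal $c>0$ such that, for $B\le cB_{\min}$, one may instead define $\lambda$ by $\Psi(a^\lambda)=B$.*

**Reading the gap from the singular values.** Put $\ell=\log(B_{\min}/B)$. Close to the threshold, (6) becomes

$$\Delta\asymp\frac{\ell^2}{n^2\,\big(\mathrm{AM}(a)/\mathrm{HM}(a)-1\big)}.\tag{7}$$

This holds for $\ell\le c\,n\,(\mathrm{AM}/\mathrm{HM}-1)\min_i a_i$ (Appendix B). The geometric mean locates the threshold, and the harmonic mean sets the rate at which the gap opens below it.

**Two equal blocks.** Take singular values in ratio $2:1$ and the critical slope $B=(9/8)^{n/4}$. Zeng (2026, Sec. 4.3) shows that $\ell=\frac12\log n+O(1)$ and that the gap tends to zero. Equation (7) gives $\Delta\asymp(\log n/n)^2$.

As a numerical comparison, take $n=B=512$ and use Zeng's asymptotic value of $B_{\min}$. Then $\sqrt{1+\delta(\lambda)}-1\approx0.0096$. The quadrature in Zeng's Appendix E gives $\Delta=0.00968$.

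**Any number of weak directions.** Let $k\le n/2$ coordinates of $a$ equal $\alpha<1$, and let the others be equal. The shifted spectrum has the same form, with some weak value $\epsilon\in[\alpha,1]$. Direct substitution gives

$$\log\Psi(a^\lambda)=\frac k2\log\frac1\epsilon+O(k),\qquad \delta(\lambda)\asymp\frac kn\,\frac{(\epsilon-\alpha)^2}{\epsilon}.$$

In Theorem 3.1 we have $\Psi(a^\lambda)\asymp B$, so $\epsilon\asymp B^{-2/k}$. For $B\ge2$ and $\alpha\le cB^{-2/k}$, it follows that

$$\min\{\Delta,1\}\asymp\frac kn\,B^{-2/k}.$$

The case $k=1$, $B=n$ is the example of Section 1.

### 3.1 The slope needed for a prescribed gap

Let $B_\varepsilon$ be the least slope with $\Delta\le\varepsilon$. Changing $\varepsilon$ by a constant factor can change $B_\varepsilon$ exponentially, so (6) does not locate this slope accurately. We use a different path of spectra. For $\eta\ge0$ put

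$$u^\eta=\frac{\eta+\sqrt{\eta^2+a^2}}{\big\langle\eta+\sqrt{\eta^2+a^2}\big\rangle},\qquad v_\eta^2=\big\langle\sqrt{\eta^2+a^2}\big\rangle^2-\eta^2 .$$

Up to normalization, this is the profile in the Gaussian limit of Zeng (2026, Thm. I.1). The number $v_\eta$ is continuous in $\eta$, starts at one, and tends to $\langle a^2\rangle^{1/2}$.

**Theorem 3.2 (Threshold for near optimality).** *For every $\eta\ge0$ and $\varepsilon=v_\eta-1$,*

$$B_\varepsilon\asymp(1+\varepsilon)\,\Psi(u^\eta).$$

At $\eta=0$ this is (1). The same determinant expression, evaluated on a smoothed spectrum, therefore governs positive tolerances.

## 4. Gain Gaps for Random Input Radii

Following Xu (2026), replace the input by $R\zeta$, where $R>0$ is independent of $\zeta$ and has finite mean. Write $V_R(B)$ for the best gain. The best polar gain is the solution of a scalar problem,

$$V_{\rm pol}(B)=\sup_{t\ge0}\{t-B\,\mathbb E(tR-1)_+\}.$$

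Either gain may be infinite. For a spectrum $u$, put $v(u)=\sqrt{1+\chi^2(a,u)}$.

**Theorem 4.1 (Reduction to the polar gain).** *If $\log R$ has a log-concave density, then*

$$\inf_u\ v(u)\,V_{\rm pol}\Big(\frac{B}{v(u)\,e^{D(u)}}\Big)\ \le\ V_R(B)\ \le\ \inf_u\ v(u)\,V_{\rm pol}\Big(\frac{c_1B}{v(u)\,\Psi(u)}\Big).$$

*The upper bound holds for every radial law.*

The hypothesis covers both the uniform shell and the Gaussian input of Zeng (2026). The two slopes in the theorem differ by a factor $O(1+F(u))=O(n)$. Their exponential rates thus differ by $O(\log n/n)$, uniformly in the spectrum and the radial law.

**Corollary 4.2 (Gaussian inputs).** *Let the input be $g/\sqrt n$, and put $L=\log B$.*

*(i) There is a universal $C$ such that, if $K(a)\ge2$ and $L\ge\max\{n,C\}$, then*

$$\frac{V_R(B)}{V_{\rm pol}(B)}-1\asymp\frac{D(a^{n/L})}{L}.$$

*(ii) If $L/n\to\infty$, $D(a)\to\infty$, and $\min_i a_i$ stays bounded away from zero, then*

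$$\frac{V_R(B)}{V_{\rm pol}(B)}-1\sim\frac{D(a)}{2L}.$$

Consider blocks with positive limiting dimension shares $\theta_j$ and gradient shares $s_j$, where $s\ne\theta$. With $b_n=L/n\to\infty$, part (ii) gives the relative gap

$$(1+o(1))\,\frac{1}{4b_n}\sum_j\theta_j\log\frac{\theta_j}{s_j}.$$

Zeng (2026, Cor. H.2) obtained this coefficient by taking the width limit first, and left the joint limit open.

## 5. Discussion

**Why can a large threshold coexist with a small gap?** Raising one very small coordinate of the spectrum to $\epsilon$ costs about $\epsilon/n$ in chi-square distance. This change can lower the determinant estimate by an exponential factor. The gradient is then very close to one for which the polar update is optimal at a modest slope. A macroscopic weak block costs much more to raise.

**How do spherical and Gaussian inputs differ at finite width?** Both gaps can be read from a shifted spectrum. On the sphere the gap has order $\lambda^2(\mathrm{AM}/\mathrm{HM}-1)$, and the shift reaches zero at $B_{\min}$. For Gaussian inputs with $\log B\ge n$, the relative gap has order $\lambda\log(\mathrm{AM}/\mathrm{GM})$, where GM is the geometric mean. There the shift $\lambda=n/\log B$ is always positive.

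**What remains open?** The best universal constant in (4) lies between $2$ and $1+4/\pi$. The constants in Section 3 depend on those in (1)–(3) and have not been optimized. Formula (6) excludes slopes below two, although Theorem 2.1 includes them. For a general radial law, Theorem 4.1 controls the gain up to a change of slope, which need not determine the gap within a constant factor. All results concern one step under a radial hinge. They do not address the dependence on output orientation that Zeng measured in trained layers.

**Research disclosure.** An AI system wrote this paper and its proofs. No computer experiments were run.

## Guide to the Appendices

**The gap on the sphere (A–B).** Appendix A proves Theorem 2.1 without using (1)–(3). Appendix B evaluates the distance and proves Theorem 3.1.

**Prescribed gaps and random radii (C–D).** Appendix C constructs a family of test updates and proves Theorem 3.2. Appendix D uses the same family for Theorem 4.1 and Corollary 4.2.

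## A. A Khintchine-Type Inequality and the Distance Law

### A.1 Removing the scale of the update

Write $\mathbb E_f$ for expectation under a density $f$ on the sphere, and put $q_x=\sum_i x_i\zeta_i^2\le r_x$. If $f$ realizes the spectrum $u$, then $\mathbb E_fq_x=\langle ux\rangle$ and $\mathbb E_fr_x^2=\langle ux^2\rangle$. The upper tail average has the standard representations (see Rockafellar and Uryasev, 2000)

$$N_\beta(x)=\max_{f\le\beta}\mathbb E_fr_x=\inf_{t>0}\{t+\beta\,\mathbb E(r_x-t)_+\}.\tag{8}$$

It is a norm, invariant under permutations and sign changes. For $\beta'\ge\beta$, we have $N_\beta\le N_{\beta'}\le(\beta'/\beta)N_\beta$. Hence

$$W(\beta)=\max_{x\neq0}\frac{\langle ax\rangle}{N_\beta(x)}$$

is continuous and nonincreasing. Replacing $x$ by $x/t$ in the definition of $V$ gives, for $0<v\le B$,

$$V(B)\le v\iff W(B/v)\le v.\tag{9}$$

Suppose $V=V(B)$ is finite. Scaling $x$ to infinity shows that $\langle ax\rangle\le B\,\mathbb Er_x$ for every $x$. Every gain is therefore at most $B\,\mathbb E\min(r_x,1)\le B$. Now (9) gives $W(B/V)\le V$. It also gives $W(B/V)\ge W(B/v)>v$ for each $0<v<V$. Thus

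$$V=W(B/V).\tag{10}$$

### A.2 The variance above a level

Let $x\ge0$ be nonconstant and let $\beta>1$. The law of $r_x$ has no atoms, so there is $t>0$ with $\Pr(r_x>t)=1/\beta$. The density $f=\beta\mathbf 1_{\{r_x>t\}}$ maximizes the means of both $r_x$ and $r_x^2$ under the cap $\beta$. Put

$$N=N_\beta(x)=\mathbb E_fr_x,\qquad \gamma=\mathbb E_f[q_x/r_x].$$

The derivative of $r_{x+h\mathbf 1}$ at $h=0$ is $q_x/r_x$. Holding $t$ fixed in (8) and using dominated convergence gives

$$N_\beta(x+h\mathbf 1)\le N+\gamma h+o(h)\qquad(h\to0).\tag{11}$$

**Lemma A.1.** *If $x_1,x_2$ are the two largest coordinates of $x$, then*

$$\operatorname{Var}_f(r_x)\le\frac{(x_1+x_2)^2}{2n}(1-\gamma^2)\le\frac4\pi N^2(1-\gamma^2).$$

*Proof.* Write $r=r_x$ and $q=q_x$. We begin as in the variance bounds of Chernoff (1981) and Cacoullos (1982). The logarithmic mean is at most the arithmetic mean, so

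$$(r-r')^2\le\tfrac12(r^2-r'^2)\log(r/r').$$

Apply this to two independent samples from $f$. Since $\mathbb E_fr^2\ge\mathbb Er^2$ and $\log(r/t)\geq0$ on the support of $f$,

$$\operatorname{Var}_f(r)\le\tfrac12\,\mathbb E_f\big[(r^2-\mathbb E_fr^2)\log(r/t)\big]\le\tfrac\beta2\,\mathbb E\big[(r^2-\mathbb Er^2)\log_+(r/t)\big].$$

The function $r^2-\mathbb Er^2$ is a spherical harmonic with eigenvalue $2n$, and $\log_+(r/t)$ is Lipschitz. Integration by parts turns the last expression into $(2n)^{-1}\mathbb E_f\|\nabla r\|^2$, where $\nabla$ is the spherical gradient.

Next,

$$r^2\|\nabla r\|^2=\sum_{i<j}\zeta_i^2\zeta_j^2(x_i^2-x_j^2)^2,\qquad r^2-q^2=\sum_{i<j}\zeta_i^2\zeta_j^2(x_i-x_j)^2 .$$

Hence $\|\nabla r\|^2\le(x_1+x_2)^2(1-q^2/r^2)$. Jensen's inequality proves the first bound.

For the second, discard all but two coordinates and symmetrize those two by convexity:

$$N\ge\mathbb E\sqrt{x_1^2\zeta_1^2+x_2^2\zeta_2^2}\ge\frac{x_1+x_2}{2}\,\mathbb E\sqrt{\zeta_1^2+\zeta_2^2}\ge\frac{x_1+x_2}{2}\sqrt{\frac{\pi}{2n}} .$$

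The last step uses $\mathbb E\sqrt{g_1^2+g_2^2}=\sqrt{\pi/2}$ and $\mathbb E\|g\|_2\le\sqrt n$. ∎

The lemma concerns the density selected by $x$ itself. Shifting $x$ along the polar direction transfers it to every admissible spectrum.

**Proposition A.2.** *Let $\beta\ge1$, $u\in\mathcal U_\beta$ and $x\ge0$. Put $m=\langle ux\rangle$ and $s^2=\langle u(x-m)^2\rangle$. Then*

$$s^2\le(1+4/\pi)\,\big(N_\beta(x)^2-m^2\big).$$

*Proof.* Constant $x$ gives equality, so assume $x$ is nonconstant. Fix $\beta'>\beta$ and define

$$\Phi(h)=N_{\beta'}(x+h\mathbf 1)^2-(m+h)^2\qquad(h\ge0).$$

The law of $q_x$ has no atoms, so its mean $m'$ over its top fraction $1/\beta'$ strictly exceeds $m$. We have $N_{\beta'}(x+h\mathbf 1)\ge m'+h$. Therefore $\Phi(h)\to\infty$, and $\Phi$ has a minimizer $h_0\ge0$.

Let $f,N,\gamma$ be associated with $y=x+h_0\mathbf 1$ and the cap $\beta'$. Minimality and (11) imply $N\gamma\ge m+h_0\ge0$. Since $u\in\mathcal U_{\beta'}$, Lemma A.1 gives

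$$(m+h_0)^2+s^2=\langle uy^2\rangle\le\mathbb E_fr_y^2\le N^2+\frac4\pi\big(N^2-(m+h_0)^2\big).$$

Thus $s^2\le(1+4/\pi)\Phi(h_0)\le(1+4/\pi)\Phi(0)$. Let $\beta'\downarrow\beta$. ∎

### A.3 Proof of Theorem 2.1

By (10), it suffices to prove (4) with $W=W(\beta)$ in place of $V$ and $d=d(\beta)$, for every $\beta\ge1$. Let $u\in\mathcal U_\beta$ attain $d$.

**The lower bound.** Put $x=a/u$. The first-order condition for $u$ gives $\langle u'x^2\rangle\le\langle ux^2\rangle=1+d^2$ for all $u'\in\mathcal U_\beta$. By Cauchy–Schwarz, $N_\beta(x)^2\le1+d^2$. Since $\langle ax\rangle=1+d^2$, we obtain $W^2\ge1+d^2$.

**The universal upper bound.** For $x\ge0$, Cauchy–Schwarz and Proposition A.2 give

$$\langle ax\rangle=m+\langle(a-u)(x-m)\rangle\le m+ds\le\sqrt{1+(1+4/\pi)d^2}\;N_\beta(x).$$

**The upper bound at large width.** By continuity of $W$ and monotonicity of $d$, we may assume $\beta>1$. We may also assume $W>1$. Let $x\ge0$ attain $W$, with $N_\beta(x)=1$. It is nonconstant. By rearrangement we may order $a$, $x$ and $u$ decreasingly, so $u_1\ge1$.

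For every real $h$, we have $W+h\le W\,N_\beta(x+h\mathbf 1)$. Thus (11) forces $\gamma=1/W$. With $\kappa=2x_1^2/n$, Cauchy–Schwarz and Lemma A.1 yield

$$W^2\le(1+d^2)\langle ux^2\rangle\le(1+d^2)\big(1+\kappa(1-W^{-2})\big).$$

The two bounds already proved give $1+d^2\le W^2\le1+3d^2$. Hence $W^2-1\le(1+3\kappa)d^2$.

Proposition A.2 gives $m\le1-s^2/6$. Together with $1\le W\le m+ds$, this implies $s\le6d$. Since $u_1\ge1$, we have $x_1\le m+s\sqrt n\le1+6d\sqrt n$. Therefore $3\kappa\le12/n+432d^2$. ∎

**Examples with ratio $1+2/n$.** Fix $n$ and take $B=W(1)$. By (9), $V$ is finite. Since $N_\beta<\beta N_1$ on nonzero vectors for $\beta>1$, equation (10) forces $B/V=1$. Thus $d^2=\langle(a-1)^2\rangle$. For small $\xi$ of mean zero,

$$\mathbb Er_{\mathbf 1+\xi}=1+\frac{n}{2(n+2)}\langle\xi^2\rangle+O(\|\xi\|^3).$$

Testing $\xi=(1+2/n)(a-1)$ gives $V^2-1\ge(1+2/n-o(1))d^2$ as $a\to\mathbf 1$.

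## B. Evaluating the Distance by a Common Shift

Put $\phi(z)=z-1-\log z$, so that $D(u)=\frac12\sum_i\phi(u_i)$. Along the shift,

$$n\,\delta(\lambda)=\frac{\lambda^2}{1+\lambda}\sum_i\frac{(a_i-1)^2}{a_i+\lambda},\qquad -\frac{d}{d\lambda}D(a^\lambda)=\frac{n\,\delta(\lambda)}{2\lambda^2(1+\lambda)},\qquad F(a^\lambda)=\frac{F(a)}{1+\lambda}.\tag{12}$$

In particular, $\delta(\lambda)$ increases and $\delta(\lambda)/\lambda^2$ decreases.

### B.1 No change of spectrum is much cheaper than a shift

**Lemma B.1.** *For every spectrum $u$ and $0<\lambda<\infty$,*

$$D(u)-D(a^\lambda)\ge\frac{n}{\lambda(1+\lambda)}\Big(\frac{\delta(\lambda)}4-\chi^2(a,u)\Big).\tag{13}$$

*If $\chi^2(a,u)\le\delta(\lambda)/8$, then $\Psi(u)\ge\Psi(a^\lambda)/2$.*

*Proof.* Fix $i$, and put $\psi(z)=(a_i-z)^2/z$ and $h(s)=\psi(a_i^s)$. Inequality (13) follows by summing

$$\lambda(1+\lambda)\big(\phi(u_i)-\phi(a_i^\lambda)\big)+2\psi(u_i)\ge h(\lambda)/2 .$$

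To prove this, first project $u_i$ onto the interval between $a_i$ and one. Neither $\phi$ nor $\psi$ increases, so we may assume $u_i=a_i^s$ for some $s\in[0,\infty]$. The function $h(s)$ increases, $h(s)/s^2$ decreases, and

$$-\frac{d}{ds}\phi(a_i^s)=\frac{h(s)}{s^2(1+s)}.$$

There are three cases.

- If $s\le\lambda/2$, integration over $[\lambda/2,\lambda]$ shows that the first term is at least $h(\lambda)/2$.
- If $\lambda/2\le s\le\lambda$, the first term is nonnegative and $2h(s)\ge h(\lambda)/2$.
- If $s\ge\lambda$, integration over $[\lambda,s]$ shows that the first term is at least $-h(s)$. The sum is then at least $h(s)\ge h(\lambda)$.

Now suppose $\chi^2(a,u)\le\delta(\lambda)/8$, and put $y=n\delta(\lambda)/(8\lambda(1+\lambda))$. By (13), $D(u)\ge D(a^\lambda)+y$. Since $\max_iu_i\le1+F(u)$,

$$\|a-u\|_2^2\le(1+F(u))\,n\chi^2(a,u)\le(1+F(u))(1+\lambda)^2y .$$

The triangle inequality and (12) give $1+F(a^\lambda)\le(1+F(u))(1+\sqrt y)$. Finally, $1+\sqrt y\le2e^y$. ∎

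### B.2 Regularity of the cost

For the rest of this appendix assume $K(a)\ge2$. Put

$$\alpha=\min_ia_i,\qquad J=\sum_i\frac{(a_i-1)^2}{a_i}=n\Big(\frac{\mathrm{AM}(a)}{\mathrm{HM}(a)}-1\Big).$$

We claim that

$$F(a)\gtrsim1,\qquad J\gtrsim1,\qquad \alpha J\gtrsim1.\tag{14}$$

If $F(a)\le1/2$, the spectrum $\mathbf 1+(a-\mathbf 1)/(2F(a))$ has bounded $K$ by (1). Convexity gives $K(a)\le1+O(F(a))$, which proves the first bound. The other two follow from $J\ge F(a)^2/(1+F(a))$ and $\alpha J\ge(1-\alpha)^2$.

Call $\Lambda(\lambda)=\log(\Psi(a)/\Psi(a^\lambda))$ the *level* of the shift. Let $\mathcal G(\ell)=\delta(\lambda)$ be the cost of the shift at level $\ell$, using $\lambda=\infty$ for all $\ell\ge\log\Psi(a)$. By (12),

$$\lambda\Lambda'(\lambda)=\frac{\lambda}{2(1+\lambda)^2}\sum_i\frac{(a_i-1)^2}{a_i+\lambda}+\frac{\lambda}{1+\lambda}\cdot\frac{F(a^\lambda)}{1+F(a^\lambda)} .$$

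Using (14), we distinguish four ranges.

1. For $\lambda\le\alpha$, we have $\Lambda(\lambda)\asymp\lambda J$ and $n\delta(\lambda)\asymp\lambda^2J$. Thus $\mathcal G(\ell)\asymp\ell^2/(nJ)$ for $\ell\le\Lambda(\alpha)\asymp\alpha J$.
2. For $\alpha\le\lambda\le1$, we have $\lambda\Lambda'(\lambda)\ge\alpha J/16\gtrsim1$.
3. For $\lambda\ge1$ with $F(a^\lambda)\ge1/2$, we have $\lambda\Lambda'(\lambda)\ge1/6$.
4. For $\lambda\ge1$ with $F(a^\lambda)\le1/2$, all coordinates of $a^\lambda$ are at most $3/2$. Hence $\delta(\lambda)\ge\delta(\infty)/6$.

Since $\lambda\delta'/\delta\le2$, the function $\log\mathcal G$ has a universal Lipschitz constant in ranges 2 and 3. Consequently, for each fixed $k$, with constants depending only on $k$,

$$\mathcal G(\ell)\asymp\frac{\ell^2}{nJ}\quad(0\le\ell\le k),\qquad \mathcal G(\ell+k)\lesssim\mathcal G(\ell)\quad(\ell\ge1/2).\tag{15}$$

### B.3 The distance to a sublevel set

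**Proposition B.2.** *If $1\le\beta<K(a)$ and $\ell=\log(K(a)/\beta)$, then $d(\beta)^2\asymp\mathcal G(\ell)$.*

*Proof.* By (1), $|\log K-\log\Psi|\le M$ for a universal $M$.

*Upper bound.* The shifted spectrum at level $\ell+2M$ belongs to $\mathcal U_\beta$. For $\ell\ge1/2$, the bound follows from (15).

For $\ell\le1/2$, let $b=a^\lambda$ be the shift at level $\log2+2M$, so $K(b)\le K(a)/2$. This level is bounded, so range 2 gives $\min(\lambda,1)\lesssim\alpha$. Hence $b_i\le a_i+\min(\lambda,1)\lesssim a_i$.

Put $u=a+2\ell(b-a)$. Convexity gives $K(u)\le(1-\ell)K(a)\le\beta$. Moreover $u_i\gtrsim b_i$, so

$$\chi^2(a,u)\lesssim\ell^2\chi^2(a,b)\asymp\frac{\ell^2}{nJ}.$$

*Lower bound for $\ell\ge2M+2$.* Let $b$ be the shift at level $\ell-2M-1$. This level is below $\log\Psi(a)$, so the shift is finite. Every $u\in\mathcal U_\beta$ has $\Psi(u)\le\Psi(b)/e$. Lemma B.1 and (15) give

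$$\chi^2(a,u)>\mathcal G(\ell-2M-1)/8\gtrsim\mathcal G(\ell).$$

*Lower bound for $\ell\le2M+2$.* For vectors $z$ of mean zero, put $\|z\|_a^2=J\sum_iz_i^2/a_i$. By (14), there is a universal $\epsilon_0\in(0,1]$ such that $\|z\|_a\le\epsilon_0$ implies $\sum_iz_i^2/a_i^2\le1/4$. For such $z$, the vector $a+z$ is a spectrum and

$$2\big(D(a+z)-D(a)\big)\le\sum_iz_i(1-1/a_i)+\sum_iz_i^2/a_i^2\le\|z\|_a+\tfrac14 .$$

Also $\|z\|_2\le(1+F(a))/2$. Thus (1) gives $K(a+z)\le C_2K(a)$ on this ball, for a universal $C_2$.

Given $u\in\mathcal U_\beta$, extend the segment from $u$ through $a$ to the boundary of the ball. Convexity along this segment gives

$$K(u)\ge K(a)\big(1-C_2\|u-a\|_a/\epsilon_0\big).$$

Hence $\|u-a\|_a\gtrsim1-e^{-\ell}\gtrsim\ell$. If $u_i\le2a_i$ for every $i$, it follows that $n\chi^2(a,u)\gtrsim\ell^2/J$. Otherwise one coordinate alone gives $n\chi^2(a,u)\ge\alpha/2\gtrsim\ell^2/J$. Apply (15). ∎

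### B.4 Proof of Theorem 3.1

Put $\ell=\log(K(a)/B)$, so the cost in the theorem is $\mathcal G(\ell)$. If $V$ is finite, then

$$V^2-1\ge d(B/V)^2\ge d(B)^2\gtrsim\mathcal G(\ell).$$

This proves the lower bound in (6), which is trivial when $V=\infty$.

For the upper bound, combine Appendix A.3, Proposition B.2 and (15). They give a universal $A$ with

$$W(B/v)^2\le1+A\,\mathcal G(\ell)\qquad\text{whenever }1\le v\le\min\{2,e^\ell\}.$$

Take $v=\sqrt{1+A\mathcal G(\ell)}$. We may assume $\mathcal G(\ell)\le\epsilon_1$ for a small universal $\epsilon_1$, since otherwise the upper bound in (6) is immediate. Then $v\le2$. If $\ell\le1$, equations (14) and (15) give $\sqrt{\mathcal G(\ell)}\lesssim\ell$, so $\log v\lesssim\sqrt{\epsilon_1}\,\ell$. Thus $v\le e^\ell$ in all cases, and (9) yields $V\le v$.

Range 1 gives (7). Finally, defining $\lambda$ by $\Psi(a^\lambda)=B$ changes the level by at most $M$. For $\ell\ge M+1$, equation (15) shows that the cost changes by a bounded factor. ∎

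## C. The Threshold for a Prescribed Gap

The case $\eta=0$ of Theorem 3.2 is (1). Fix $\eta>0$, and write $w=\eta+\sqrt{\eta^2+a^2}$, $u=w/\langle w\rangle$ and $v=v_\eta$. The identity $a^2=w(w-2\eta)$ gives

$$\langle a^2/u\rangle=\langle w\rangle(\langle w\rangle-2\eta)=v^2 .$$

Define $x=a/(vu)$ and $\mu=2\eta/(\langle w\rangle-2\eta)$. The same identity gives

$$\langle ax\rangle=v,\qquad x_i^2=1+\mu(1-1/u_i).\tag{16}$$

As $\eta$ runs over $(0,\infty)$, the number $\mu$ increases continuously over $(0,\infty)$.

**A sufficient slope.** For any update $y$, put $\rho=\langle uy^2\rangle^{1/2}$. Cauchy–Schwarz and (2) give

$$\langle ay\rangle\le v\rho,\qquad \Pr(r_y\ge\rho)\ge c_1/\Psi(u).\tag{17}$$

The gain of $y$ is at most $v\rho-c_1B(\rho-1)_+/\Psi(u)$. This is at most $v$ once $B\ge v\Psi(u)/c_1$.

**A necessary slope.** Suppose $V(B)\le v$. If $\mu\le n/2$, test $y=x/\sqrt{1-\mu/n}$. By (16),

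$$\langle ay\rangle-v\ge\frac{v\mu}{2n},\qquad r_y^2-1=\frac{\mu}{n-\mu}\Big(1+n\sum_i(1-1/u_i)\zeta_i^2\Big).$$

Use $(r-1)_+\le(r^2-1)_+/2$. Jensen's inequality over the radius in $g=\|g\|_2\zeta$, followed by (3), gives

$$\mathbb E(r_y-1)_+\le\frac{C_1\mu}{n\,\Psi(u)}.$$

Hence $B\ge v\Psi(u)/(2C_1)$.

If $\mu>n/2$, equation (16) gives $1/u_i\le1+2/n$. Therefore $D(u)\le1$ and $F(u)\le2\sum_i(1-u_i)_+\le4$, so $\Psi(u)\le5e$. Also $\langle x^2\rangle\le1$, because $\langle1/u\rangle\ge1$. The update $2x$ then earns at least $2v-2B$. It follows that $B\ge v/2\gtrsim v\Psi(u)$. ∎

## D. Random Radii and the Gaussian Coefficient

### D.1 Proof of Theorem 4.1

Put $H(t)=B\,\mathbb E(tR-1)_+$, so an update $y$ earns $\langle ay\rangle-\mathbb EH(r_y)$. The inequalities (17) hold for every spectrum $u$, with $v=v(u)$. They bound the gain by $v\rho-c_1H(\rho)/\Psi(u)$. Taking the supremum over $\rho$ proves the upper bound.

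For the lower bound, assume that $V_R(B)$ is finite and $a$ is nonflat. The flat case follows by choosing $u=a$. Use the family (16), and put $k=\sum_i\zeta_i^2/u_i$. By convexity,

$$r_x^2=1+\mu(1-k)\le k^{-\mu},$$

with strict inequality almost surely. The Gaussian integral in Zeng (2026, Sec. 3) gives $\mathbb Ek^{-n/2}=e^{-D(u)}$. Hence

$$\mathbb E\,r_x^{\,n/\mu}<e^{-D(u)}.\tag{18}$$

The function $(e^z-1)_+$ is log-concave. By the theorem of Prékopa (1973) on marginals, so is $H(e^z)$. Moreover $H$ is continuously differentiable, and it is positive on $(t_0,\infty)$, where $t_0=1/\operatorname{ess\,sup}R$. For $t>t_0$, put $p(t)=tH'(t)/H(t)$. Log-concavity gives $H(tz)\le H(t)z^{p(t)}$ for all $z\ge0$.

For each such $t$, choose $\eta$ so that $n/\mu=p(t)$. The corresponding $u,v,x$ depend continuously on $t$. Testing the update $tx$ and using (18) gives

$$V_R(B)\ge tv-e^{-D(u)}H(t).\tag{19}$$

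As $t\downarrow t_0$, we have $H'(t)\to0$, while $ve^{D(u)}\ge1$. As $t\to\infty$, we have $H'(t)\to B\,\mathbb ER$ and $p(t)\to1$. For the member of the family with $\mu=n$, finiteness of $V_R(B)$ and (18) imply

$$v\le B\,\mathbb ER\,\mathbb Er_x<B\,\mathbb ER\,e^{-D(u)}.$$

Some $t$ therefore satisfies $H'(t)=ve^{D(u)}$. With this $u$ held fixed, $t$ maximizes the concave function on the right of (19). Its maximum is $v\,V_{\rm pol}(B/(ve^{D(u)}))$. ∎

### D.2 Proof of Corollary 4.2

**The polar gain.** Put $P(L)=\log V_{\rm pol}(e^L)$. For large $L$, the optimal polar length $1/z$ satisfies

$$e^{-L}=\mathbb E[R\mathbf 1_{\{R>z\}}]=\mathbb ER\cdot\Pr(\chi_{n+1}^2>nz^2).$$

The gain is $e^L\Pr(R>z)$, and the envelope theorem gives $-P'(L)=\mathbb E[R/z-1\mid R>z]$.

Gaussian concentration gives $\sqrt n\,z\le\sqrt{n+1}+\sqrt{2L}$. In the other direction, $\mathbb ER$ and $\Pr(\chi_n^2\ge n)$ are bounded below. Thus $e^{-L}\gtrsim\Pr(g_1^2>n(z^2-1))$. It follows that $n(z^2-1)\ge(2-o(1))L$ as $L\to\infty$, uniformly in $n$.

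At $\rho\ge z$, the negative logarithmic derivative of the density of $R$ lies between $n(z-1/z)$ and $n\rho$. Compare the excess over $z$ with those of an exponential and a normal variable. The Mills ratio bound $\mathbb E[g_1-y\mid g_1>y]\ge y/(y^2+2)$ gives

$$\frac1{nz^2+2}\le-P'(L)\le\frac1{n(z^2-1)} .$$

Consequently,

$$-P'(L)\asymp\frac1L\quad(L\ge n/2,\ L\text{ large}),\qquad -P'(L)\sim\frac1{2L}\quad(L/n\to\infty).\tag{20}$$

We also use $\phi(z)\ge(z-1)^2/(2\max(1,z))$. It implies

$$D(u)\ge\frac{F(u)^2}{4(1+F(u))},\qquad D(a)\ge\frac{\alpha J}{4}.\tag{21}$$

**Part (i).** Put $\lambda=n/L\le1$ and $b=a^\lambda$. Then

$$D(b)\le\frac n2\log(1+L/n)\le0.35L .$$

Equations (12), (14) and (21) give $D(b)\gtrsim1+F(b)$. Integrating (12) over $[\lambda,2\lambda]$ gives $\delta(\lambda)\le12D(b)/L$.

Take $u=b$ in the upper bound of Theorem 4.1. The logarithm of the slope is reduced by $D(b)+O(\log(2+D(b)))$. This is $O(D(b))$, and it is at most $L/2$ when $C$ is large. By (20),

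$$\log(V_R/V_{\rm pol})\lesssim D(b)/L\le1 .$$

For every $u$, inequality (13) gives $\chi^2(a,u)+D(u)/L\ge D(b)/L$. The lower bound of Theorem 4.1, monotonicity of $P$ and (20) therefore give

$$\log\frac{V_R}{V_{\rm pol}}\gtrsim\inf_u\min\Big\{1,\ \chi^2(a,u)+\frac{D(u)}L\Big\}\ge\frac{D(b)}L .$$

**Part (ii).** The hypotheses give $D(a)=O(n)=o(L)$, and (21) gives $\log\Psi(a)\sim D(a)$. Taking $u=a$ in the upper bound of Theorem 4.1 yields

$$\log(V_R/V_{\rm pol})\le(1+o(1))\,\frac{D(a)}{2L}.$$

In the lower bound, it suffices to consider spectra with $\log v(u)\le D(a)/L$. For them, $\chi^2(a,u)=O(D(a)/L)$. Fix $\lambda>0$. Equations (12), (13) and (21) give

$$D(u)\ge D(a)-\frac{\lambda J}2-\frac n\lambda\,\chi^2(a,u)\ge\Big(1-\frac{2\lambda}{\alpha}-o(1)\Big)D(a).$$

Apply (20) and monotonicity of $P$, and then let $\lambda\downarrow0$. This gives the matching lower bound. Since $D(a)/L\to0$, the relative gap has the same asymptotic as $\log(V_R/V_{\rm pol})$. ∎
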